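# Arbitrary Learning Dynamics in Continuous-time Risk-sensitive q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive q-learning adds the quadratic variation of the learned value process to the temporal difference error. Jia (2024) proves that it converges in Merton's problem, with polylogarithmic accumulated wealth loss, for a critic with one state-independent feature. This paper shows that the guarantee cannot be extended to general linear critics containing the true value function. Fix any nonzero risk sensitivity and any regular problem whose optimal value process has nonzero quadratic variation. As the features vary, the mean updates of the critic are exactly the quadratic vector fields that vanish at the true parameter. The Lorenz system is one of them. Weights and eligibility traces do not remove the phenomenon: for every nondegenerate test function that is linear in the features, any quadratic flow occurs on an invariant affine subspace that misses the truth. In Merton's problem, every bounded quadratic motion also occurs in the joint on-policy dynamics of the value function and the q-function. Finally, one explicit additional feature makes the sampled algorithm converge almost surely, from every initialization, to holding no stock. Its accumulated loss is then linear in the number of episodes.

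**Keywords:** risk-sensitive control, continuous-time reinforcement learning, quadratic variation penalty, linear function approximation, divergence

## 1 Introduction

The exponential criterion is awkward for reinforcement learning (RL) because its Bellman equation is multiplicative. For diffusions, Jia (2024) replaces that equation by an additive martingale condition, which differs from the risk-neutral condition of Jia and Zhou (2023) only by the quadratic variation (QV) of the value process. A risk-neutral algorithm thus becomes risk-sensitive once a squared increment is added to its temporal difference (TD) error.

In Merton's problem the resulting algorithm converges, and its learned portfolio accumulates a polylogarithmic loss over $N$ episodes (Jia, 2024, Theorems 4 and 5). More general settings are left open there. The natural next case is on-policy learning with a *realizable linear critic*, that is, a linearly parameterized value function whose range contains the true one. Risk-neutral TD learning is stable in this case, and one might expect the same for small risk sensitivity. I show that the extension fails, and I determine which dynamics occur instead.

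The first contribution is a complete description of the mean updates of such critics. The environment, the policy and the risk sensitivity $\epsilon\ne0$ are fixed arbitrarily, and only the features vary. The mean update is always a quadratic vector field vanishing at the true parameter, and every such field occurs (Theorem 1). The algorithm also lets the user choose a test function. Theorem 2 shows that no nondegenerate choice that is linear in the features prevents arbitrary quadratic dynamics from appearing away from the truth.

The second contribution concerns the whole algorithm in Merton's problem, where the policy and the data change during learning. Theorem 3 and Corollary 1 embed arbitrary quadratic dynamics in the joint mean flow. Theorem 4 includes sampling noise, time discretization and projections. With the market parameters used in Jia's experiments, it says that adding the feature

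$$(\cos 2\pi t-\cos 6\pi t)\log(x/2)$$

drives the learned stock holding to zero almost surely, even if learning starts at the exact solution.

### Related literature

The exploratory formulation is due to Wang et al. (2020), and the test function approach to TD learning is due to Jia and Zhou (2022). In discrete time, Tsitsiklis and Van Roy (1997) prove that on-policy linear TD learning converges. Divergence is classical for off-policy data (Baird, 1995) and for nonlinear critics (Tsitsiklis and Van Roy, 1997; Brandfonbrener and Bruna, 2019). Hutter et al. (2019) characterize the features for which linear projection methods find a representable value function in every environment. Mehta and Meyn (2026) show that realizability does not ensure a unique fixed point for linear Q-learning.

The closest work is on robust and risk-averse Markov decision processes. Tamar et al. (2013) observe that robust policy evaluation resembles off-policy learning. They prove contraction when the uncertainty is small relative to discounting, and give an example in which the projected iteration diverges without that condition. Köse and Ruszczyński (2021) and Zhou et al. (2023) prove convergence under related smallness conditions. The off-policy analogy, and the possibility of divergence in a designed environment, are therefore known. The results here apply to every nondegenerate environment and every $\epsilon\neq0$, identify the full set of mean updates, and cover a general class of test functions.

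Theorems asserting that a model class contains arbitrary dynamics include Smale (1976) for competing species, Tao (2018) for the Euler equations, and Andrade et al. (2021) for learning in games. I know of no earlier one for single-agent TD learning with a linear critic. The homogenization used in Theorem 2 and Corollary 1 is a classical device. The last stage in the proof of Theorem 4 follows the escape strategy of Pemantle (1990).

### Structure of the paper

Section 2 defines the mean update and Section 3 characterizes it. Section 4 treats other test functions and ergodic tasks, Section 5 treats Merton's problem, and Section 6 discusses the scope of the results. The Appendix contains the proofs.

## 2 Problem Formulation

A *quadratic vector field* is a polynomial map $\mathbb R^k\to\mathbb R^k$ of degree at most two. A function is *regular* if it belongs to $C^{1,2}([0,T)\times\mathbb R^d)\cap C([0,T]\times\mathbb R^d)$ and if it and its derivatives have polynomial growth in $x$, uniformly in $t$. Functions inside an expectation are evaluated at $(t,X_t)$. A prime is a derivative in physical time $t$, and a dot is a derivative in learning time.

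### 2.1 The risk-sensitive problem

The state follows $dX_t=b(t,X_t,a_t)\,dt+\sigma(t,X_t,a_t)\,dW_t$, with $X_0=x_0$. Given a temperature $\lambda>0$, the agent chooses a stochastic policy $\boldsymbol\pi$ to maximize

$$\frac1\epsilon\log\mathbb E\exp\Big\{\epsilon\int_0^T\big[r(t,X_t,a_t)-\lambda\log\boldsymbol\pi(a_t|t,X_t)\big]dt+\epsilon\Phi(X_T)\Big\}.$$

The case $\epsilon=0$ means the expected reward. Let $J^*$ be the optimal value function, and let $\mathcal L^a$ be the space-time generator under action $a$. Following Jia (2024), the optimal q-function and policy are

$$q^*=\mathcal L^aJ^*+r+\frac\epsilon2|\sigma^\top\nabla J^*|^2,\qquad \boldsymbol\pi^*=\exp(q^*/\lambda).\tag{1}$$

Fix the policy $\boldsymbol\pi$ that generates the data. The main case is the on-policy one, $\boldsymbol\pi=\boldsymbol\pi^*$. Let $\bar b$ and $\bar\Sigma$ be the averages of $b$ and $\sigma\sigma^\top$ under $\boldsymbol\pi$, and put

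$$\mathcal L\phi=\partial_t\phi+\bar b\cdot\nabla\phi+\tfrac12\operatorname{tr}(\bar\Sigma\nabla^2\phi),\qquad \Gamma(\phi_1,\phi_2)=\nabla\phi_1^\top\bar\Sigma\,\nabla\phi_2.$$

From now on $X$ is the exploratory state process, a weak solution with generator $\mathcal L$.

**Assumption 1.** The coefficients $\bar b$ and $\bar\Sigma^{1/2}$ are continuous and have linear growth, $J^*$ is regular, and $g(t):=\mathbb E\,\Gamma(J^*,J^*)$ is not identically zero.

The last condition says only that the QV of the optimal value process does not vanish. The growth conditions give $\sup_t|X_t|$ finite moments of all orders. Hence $g$ is continuous on $[0,T)$, and Dynkin's formula holds for regular functions.

### 2.2 Linear critics

A *feature* is a regular function that vanishes at $t=T$. A *time feature* is a feature that does not depend on $x$. After placing the origin at the true parameter, which the learner does not know, a realizable linear critic has the form

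$$J^\eta=J^*+\eta\cdot f,\qquad f=(f_1,\dots,f_k),\quad\eta\in\mathbb R^k.$$

The features are *nonredundant* if $\eta\cdot f(t,X_t)$ is a nonzero process for every $\eta\ne0$.

Until Section 4.2, the q-function is held at $q^*$. Algorithm 1 of Jia (2024) then moves $\eta$ in the direction

$$\int_0^T\xi_t\Big[dJ^\eta(t,X_t)+(r-q^*)\,dt+\frac\epsilon2\,d\langle J^\eta\rangle_t\Big],$$

where $\xi$ is a test process. By Itô's formula and (1), the *mean update* is

$$h(\eta)=\mathbb E\int_0^T\xi_t\Big[\mathcal K(\eta\cdot f)+\frac\epsilon2\Gamma(\eta\cdot f,\eta\cdot f)\Big]dt,\qquad \mathcal K\phi:=\mathcal L\phi+\epsilon\Gamma(J^*,\phi).\tag{2}$$

The *mean flow* $\dot\eta=h(\eta)$ is the differential equation associated with this stochastic approximation. The standard choice of $\xi$, used in Jia's convergence theorem, is the *gradient test function* $\xi_t=\partial_\eta J^\eta=f(t,X_t)$.

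## 3 Dynamics of Risk-sensitive q-Learning

### 3.1 The risk-neutral benchmark

Let $\epsilon=0$ and use the gradient test function. Then $h$ is linear. With $\phi=\eta\cdot f$, Dynkin's formula for $\phi^2$ gives

$$\eta\cdot h(\eta)=-\frac12\phi(0,x_0)^2-\frac12\,\mathbb E\int_0^T\Gamma(\phi,\phi)\,dt.\tag{3}$$

The right side vanishes only if $\phi(t,X_t)$ starts at zero and has zero QV. In particular, the distance to the true parameter never increases, whatever the features. This is the Dirichlet form identity behind on-policy stability; see Ollivier (2018).

### 3.2 Characterization of the mean updates

When $\epsilon\ne0$, formula (2) shows that $h$ is quadratic and $h(0)=0$. There is no other restriction.

**Theorem 1.** *Let Assumption 1 hold, let $\epsilon\ne0$, and use the gradient test function. A map $G:\mathbb R^k\to\mathbb R^k$ is the mean update of a realizable linear critic with $k$ nonredundant features if and only if $G$ is a quadratic vector field with $G(0)=0$. The features can be taken in the form*

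$$f_i(t,x)=\alpha_i(t)+\beta_i(t)J^*(t,x).$$

Each of the following therefore occurs in every problem satisfying Assumption 1.

- With $G=0$, every parameter solves the moment equations, although only one represents $J^*$. No improvement of the root-finding method can help.
- With $G_i(\eta)=\eta_i(1-\eta_i)$, there are $2^k$ solutions. The true one repels in every direction, and the only stable one is $(1,\dots,1)$.
- With $G(\eta)=\big(10(\eta_2-\eta_1),\ 28\eta_1-\eta_2-\eta_1\eta_3,\ \eta_1\eta_2-\frac83\eta_3\big)$, the mean flow is the Lorenz system, which has a strange attractor (Tucker, 2002).

To see the mechanism, suppose the critic multiplies the fluctuations of $J^*$ by $1+B(t)$. The QV penalty then shifts the mean TD error by $\epsilon g(B+B^2/2)$. The state-independent part of a feature responds to this shift but has no QV of its own. On disjoint time intervals, it can therefore feed any linear or quadratic monomial in $\eta$ into any coordinate of the update.

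The same features can be appended to a larger realizable parameterization in which the q-function is also learned. If the joint mean update is differentiable, $DG(0)$ is a diagonal block of its Jacobian at the optimum, and the other diagonal blocks do not depend on $f$. For any given learning rates, $G(\eta)=K\eta$ with $K$ large makes the trace positive and the optimum unstable.

## 4 Extensions

### 4.1 General test functions

The usual remedies for unstable TD learning are reweighting and eligibility traces. Both apply a linear operation to each feature.

**Definition 1.** A *linear test rule* is a linear map $\mathcal T$ from features to adapted processes that are $L^2$-continuous on $[0,T]$. It prescribes $\xi=(\mathcal Tf_1,\dots,\mathcal Tf_k)$. It is *nondegenerate* if:

1. the functions $\bar\chi(t):=\mathbb E[(\mathcal T\chi)_t\,\Gamma(J^*,J^*)]$, as $\chi$ ranges over time features, span an infinite-dimensional space;
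2. $\int_0^T\mathbb E[(\mathcal T\chi)_t]\,\chi'(t)\,dt\neq0$ for some time feature $\chi$.

Consider any linear test rule of the form

$$(\mathcal Tf)_t=\int_{[0,t]}f(s,X_s)\,\mathsf w_t(ds),$$

where $\mathsf w_t$ is a nonnegative, possibly random measure whose support contains $t$. This covers positive path-dependent weights, exponentially decaying traces, the Monte Carlo trace and their combinations. Every such rule is nondegenerate. For condition 2, take $\chi=T-t$. For condition 1, take nonnegative bumps $\chi_j$ with successive disjoint supports in an interval where $g>0$, and points $t_j$ with $\chi_j(t_j)>0$. The matrix $(\bar\chi_i(t_j))$ is then triangular with positive diagonal.

Some rules may make the true parameter locally stable. The next theorem shows that none of them gives global convergence for all features.

**Theorem 2.** *Let Assumption 1 hold, let $\epsilon\neq0$, and let $\mathcal T$ be a nondegenerate linear test rule. For every quadratic vector field $F$ on $\mathbb R^k$, there are $k+2$ nonredundant features and a number $R>0$ such that*

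$$h\big(R(1,1,w)\big)=R^2\big(0,0,F(w)\big)\qquad\text{for all }w\in\mathbb R^k.\tag{4}$$

*Suppose also that $F$ points strictly inward on the boundary of a closed ball $\mathcal D$. Then the features can be chosen with the following property. Every solution $\eta=R(z_1,z_2,w)$ of the mean flow that starts with $w\in\mathcal D$ and $(z_1,z_2)$ close enough to $(1,1)$ keeps $w\in\mathcal D$, and $(z_1,z_2)\to(1,1)$ exponentially fast.*

Thus an invariant affine subspace that misses the truth carries the flow of $F$, at constant speed $R$. The Lorenz field points inward on large spheres centered at $(0,0,38)$, so both parts apply to it.

### 4.2 Ergodic tasks

Instability also occurs with standard features. The next example uses the linear-quadratic parameterization of Jia (2024, Section 5.2) unchanged.

**Example 1.** Let $dX_t=(a_t-X_t)\,dt+a_t\,dW_t$, $r(x,a)=-x+3a-a^2/2$ and $\epsilon=-1$. The learner uses an average reward $\theta_0$ and

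$$V(x)=\theta_1x+\theta_2x^2,\qquad q(x,a)=-\frac{(a-\psi_1x-\psi_2)^2}{2\psi_3}-\frac\lambda2\log(2\pi\lambda\psi_3).$$

The ergodic martingale condition has an exact solution in this class, with $V(x)=-x$. Run Jia's Algorithm 2 on-policy with gradient test functions, and let the learning rate of $\theta_0$ be at most twice that of $(\theta_1,\theta_2)$. For every $\lambda>0$, this solution is a linearly unstable equilibrium of the stationary mean flow. Appendix A.2 gives the calculation.

## 5 Application to Merton's Investment Problem

### 5.1 Description of the algorithm

Wealth satisfies $dX_t/X_t=[r+(\mu-r)a_t]\,dt+\sigma a_t\,dW_t$. Here $r$ is the interest rate, $\sigma>0$ and $\mu\ne r$. Relative risk aversion $\gamma\ne1$ corresponds to $\epsilon=1-\gamma$ and terminal reward $\log X_T$. Write $y=\log(x/x_0)$ and use

$$q(a)=-\frac{(a-\psi_1)^2}{2\psi_2}-\frac\lambda2\log(2\pi\lambda\psi_2),\qquad V(t,x)=\log x+\theta(T-t)+\eta\cdot f(t,y).\tag{5}$$

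Without the last term, this is the parameterization of Jia (2024). With it, the class still contains the true solution $\vartheta^*$, where $\vartheta=(\theta,\eta,\psi_1,\psi_2)$.

An episode uses a uniform grid $t_j=j\Delta t$ of $[0,T]$. The actions $a_j\sim\mathcal N(\psi_1,\lambda\psi_2)$ are drawn independently and held between grid points. With $\Delta V_j=V(t_{j+1},X_{t_{j+1}})-V(t_j,X_{t_j})$ and $Y_j=\log(X_{t_j}/x_0)$, the increment is

$$H=\sum_j\zeta(t_j,Y_j,a_j)\Big[\Delta V_j-q(a_j)\Delta t+\frac\epsilon2(\Delta V_j)^2\Big].\tag{6}$$

The test functions are Jia's, together with the gradient test function for $\eta$:

$$\zeta(t,y,a)=\frac1T\Big(\frac{2(T-t)}T,\ \ f(t,y),\ \ \frac{a-\psi_1}{\psi_2},\ \ \frac{(a-\psi_1)^2-\lambda\psi_2}2\Big).$$

Let $m(a)=r+(\mu-r)a-\sigma^2a^2/2$. Under the current policy, put

$$\bar m=\mathbb E\,m(a)\le m_{\max}:=r+\frac{(\mu-r)^2}{2\sigma^2},\qquad s^2=\sigma^2(\psi_1^2+\lambda\psi_2).$$

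For features $f=\alpha(t)+\beta(t)y$, write $A=\eta\cdot\alpha$ and $B=\eta\cdot\beta$. The drift of the TD error is

$$\delta(t,y,a)=-\theta+A'+B'y+(1+B)m(a)+\frac\epsilon2(1+B)^2\sigma^2a^2-q(a).\tag{7}$$

The joint mean update is $h(\vartheta)=\int_0^T\mathbb E[\zeta\delta]\,dt$, where $y\sim\mathcal N(\bar mt,s^2t)$ and $a\sim\mathcal N(\psi_1,\lambda\psi_2)$ are independent.

### 5.2 Joint dynamics of the critic and the policy

**Theorem 3.** *For every quadratic vector field $G$ on $\mathbb R^k$ with $G(0)=0$, there are smooth nonredundant features $f=\alpha(t)+\beta(t)y$ such that, at every parameter value,*

$$\begin{aligned}
h_\eta&=s^2\Big[G(\eta)+\frac{\epsilon T}2\bar m\,\eta\Big],& h_{\psi_1}&=\lambda\big[\mu-r-\sigma^2\hat\gamma(\eta)\psi_1\big],\\
h_\theta&=\Theta(\eta,\psi)-\theta,& h_{\psi_2}&=\frac{\lambda^2}2\psi_2\big[1-\sigma^2\hat\gamma(\eta)\psi_2\big].
\end{aligned}\tag{8}$$

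*Here $\hat\gamma(\eta)=\gamma+(\gamma-1)|\eta|^2$, and $\Theta$ is smooth on $\{\psi_2>0\}$ with $\Theta(0,\psi^*)=\theta^*$.*

The policy thus moves toward Merton's portfolio for the wrong risk aversion $\hat\gamma(\eta)$. It affects the critic only through a speed factor and a radial term. Taking ratios removes the radial term.

**Corollary 1.** *Let $\gamma>1$, and let $F$ be any quadratic vector field on $\mathbb R^k$. There are $k+1$ features, with coefficients $(\eta_0,\dots,\eta_k)$, that have the following property. Start the joint mean flow at any point where $\eta_0>0$, $\psi_2>0$, and $w=(\eta_1,\dots,\eta_k)/\eta_0$ has a bounded forward orbit under $F$. Then the solution is global and bounded, and*

$$\dot w=s^2\eta_0F(w),$$

*where $s^2\eta_0$ stays between two positive constants. If $|w|$ has no limit along that orbit, then the learned portfolio $\psi_1$ has no limit.*

### 5.3 Divergence of the algorithm

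The sampled algorithm is

$$\vartheta_{n+1}=\Pi_{n+1}(\vartheta_n+\ell_nH_{n+1}).\tag{9}$$

Here $H_{n+1}$ is (6), computed from a fresh episode with parameter $\vartheta_n$ and mesh $\Delta t_n$. There is one added feature, and $\Pi_n$ is the projection onto $[-c_n,c_n]^3\times[b_n^{-1},c_n]$. The temperature is fixed, and the deterministic schedules satisfy

$$\ell_n\asymp n^{-p}\ \text{ for some }p\in(\tfrac12,1],\qquad \Delta t_n=O(1/n),\qquad 1\le b_n,c_n\uparrow\infty,\qquad b_n,c_n=O(\log n).\tag{10}$$

These include the schedules for which Jia (2024, Theorems 4 and 5(a)) obtains mean squared error $\tilde O(1/n)$ and polylogarithmic accumulated loss. The loss used there is the equivalent relative wealth loss, which for the portfolio $\psi_1$ equals

$$\operatorname{ERWL}(\psi_1)=1-\exp\Big\{-\frac{\gamma\sigma^2T}2(\psi_1-\psi_1^*)^2\Big\},\qquad\psi_1^*=\frac{\mu-r}{\gamma\sigma^2}.$$

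**Theorem 4.** *Let $\gamma>1$, and add to the critic the single feature*

$$f(t,y)=\Big(\cos\frac{2\pi t}T-\cos\frac{6\pi t}T\Big)(y-\kappa),\qquad \kappa>\frac1{2(\gamma-1)}+\frac{Tm_{\max}}2.\tag{11}$$

*For every $\lambda>0$, every schedule satisfying (10), and every initial parameter, almost surely $|\eta_n|\to\infty$ and $\psi_{1,n}\to0$. Consequently,*

$$\frac1N\sum_{n=1}^N\operatorname{ERWL}(\psi_{1,n})\longrightarrow1-\exp\Big\{-\frac{(\mu-r)^2T}{2\gamma\sigma^2}\Big\}>0$$

*almost surely and in expectation.*

The limit is the entire benefit of access to the stock. Executing the stochastic policy instead can only increase the loss.

For Jia's parameters $\mu=0.1$, $r=0.02$, $\sigma=0.3$, $\gamma=2$ and $T=x_0=1$, condition (11) reads $\kappa>19/36$. The choice $\kappa=\log2$ gives the feature in the Introduction. For logarithmic utility, the same calculation gives $h_\eta=-s^2\eta/2$, so the instability is caused by the QV penalty.

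## 6 Discussions

These results do not contradict the theorems of Jia (2024). The martingale characterization requires orthogonality to all test processes, whereas the algorithm uses one per parameter. The critic in the convergence theorem has only the feature $T-t$, which has no QV, so the penalty does not depend on any learned critic parameter. Once it does, realizability and on-policy sampling constrain the mean update only to be quadratic and to vanish at the truth.

The results have three limits. The features in Theorems 1–3 are designed for the given problem and the given $\epsilon$, so they do not exclude stability for fixed features as $\epsilon\to0$. The statements about arbitrary dynamics concern mean flows, and only Theorem 4 concerns the noisy iterates. Finally, Theorem 2 does not cover test functions that depend on the current parameter or nonlinearly on the features, nor does it cover additional moment conditions or a priori bounds on the critic. A convergence theorem for general realizable critics needs some such ingredient or a restriction on the features. Which restrictions suffice remains open.

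## Appendix A. Ground Truth Solutions in Examples

### A.1 Merton's investment problem

As in Jia (2024, Appendix A.1), the true parameter is

$$\eta^*=0,\qquad\psi_1^*=\frac{\mu-r}{\gamma\sigma^2},\qquad\psi_2^*=\frac1{\gamma\sigma^2},\qquad\theta^*=r+\frac{(\mu-r)^2}{2\gamma\sigma^2}+\frac\lambda2\log\frac{2\pi\lambda}{\gamma\sigma^2}.$$

Substitution into (7) gives $\delta\equiv0$.

### A.2 The ergodic example

For $V(x)=-x$,

$$\mathcal L^aV+r-\tfrac12a^2(\partial_xV)^2=1-(a-1)^2.$$

The TD drift therefore vanishes identically when $\psi=(0,1,\frac12)$ and $\theta_0=1+\frac\lambda2\log(\pi\lambda)$. The policy is $\mathcal N(1,\lambda/2)$. With $s^2=1+\lambda/2$, the stationary state law is $\mathcal N(1,s^2/2)$, and $\mathcal K=\mathcal L+s^2\partial_x$.

Near this solution, the stationary moments up to order four solve a nonsingular triangular linear system, so they are smooth in $\psi$. Since the drift vanishes at the solution, the Jacobian of the mean update is the stationary expectation of the test functions times the parameter derivatives of the drift. The derivatives $\partial_\psi q$ have mean zero given the state. Hence the Jacobian is block triangular, with one block for $(\theta_0,\theta_1,\theta_2)$.

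Stationarity gives $\mathbb E[\phi\mathcal L\phi]=-\frac{s^2}2\mathbb E(\partial_x\phi)^2$. The diagonal entries of that block are thus $-1$ and

$$\mathbb E[x\,\mathcal Kx]=-\frac{s^2}2+s^2\,\mathbb Ex=\frac{s^2}2,\qquad\mathbb E[x^2\,\mathcal Kx^2]=2s^2(\mathbb Ex^3-\mathbb Ex^2)=2s^4.$$

The last two sum to more than $5/2$. After multiplication by the stated learning rates the block has positive trace, so it has an eigenvalue with positive real part.

## Appendix B. Proof of Statements

### B.1 Proof of Theorem 1

Two elementary facts are used repeatedly.

**Lemma 1.**

*(i) There are finitely many $v_p\in\mathbb R^k$ and $d_p\in\{1,2\}$ such that $\sum_pv_pv_p^\top=I$ and the monomials $(v_p\cdot\eta)^{d_p}$ form a basis of the polynomials of degree at most two that vanish at $0$.*

*(ii) If $F_1,\dots,F_m$ are continuous and linearly independent on an open set $O\subset\mathbb R$, then $\chi\mapsto(\int\chi F_j)_{j\le m}$ maps $C_c^\infty(O)$ onto $\mathbb R^m$.*

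*Proof.* For (i), take the unit vectors $e_j$ with degree one and the vectors $e_j+e_l$, $j\le l$, with degree two. These give a basis. Multiplying all of them by $(\sum_pv_pv_p^\top)^{-1/2}$ preserves this property and gives the normalization. For (ii), a nonzero vector orthogonal to the range would give a linear relation among the $F_j$. ∎

Necessity in Theorem 1 follows from (2). For sufficiency, take $(v_p,d_p)$ from Lemma 1. Choose disjoint open intervals $I_p\subset(0,T)$ on which $g>0$, and nonzero $\rho_p\in C_c^\infty(I_p)$. Each $\rho_p$ takes an interval of values, so $g\rho_p$ and $g\rho_p^2$ are linearly independent. There is therefore $\chi_p\in C_c^\infty(I_p)$ with

$$\epsilon\int g\chi_p\rho_p\,dt=\mathbf 1_{\{d_p=1\}},\qquad\frac\epsilon2\int g\chi_p\rho_p^2\,dt=\mathbf 1_{\{d_p=2\}}.\tag{12}$$

Let $\bar J(t,x)=J^*(t,x)-\mathbb EJ^*(t,X_t)$. By Dynkin's formula, $\bar J$ is regular and $\mathbb E\bar J=\mathbb E\mathcal L\bar J=0$ at each $t<T$. For vectors $u_p\in\mathbb R^k$ to be chosen, set

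$$\alpha=\sum_pu_p\chi_p,\qquad\beta=\sum_pv_p\rho_p,\qquad f=\alpha+\beta\bar J.$$

These features have the stated form. With $A=\eta\cdot\alpha$ and $B=\eta\cdot\beta$, the bracket in (2) equals $A'+\delta^0$, where

$$\delta^0=B'\bar J+B\,\mathcal L\bar J+\epsilon\big(B+\tfrac12B^2\big)\Gamma(J^*,J^*).$$

Since $\mathbb E\bar J=0$ and $\mathbb E\delta^0=\epsilon g(B+B^2/2)$,

$$h(\eta)=\int_0^T\alpha A'\,dt+\epsilon\int_0^Tg\,\alpha\big(B+\tfrac12B^2\big)dt+h^0(\eta),\qquad h^0(\eta):=\mathbb E\int_0^T\beta\bar J\,\delta^0\,dt.$$

The supports are disjoint, so the first integral equals $\sum_pu_p(u_p\cdot\eta)\int\chi_p\chi_p'=0$. Applying (12) to the second gives

$$h(\eta)=\sum_pu_p(v_p\cdot\eta)^{d_p}+h^0(\eta).$$

The field $h^0$ is quadratic, vanishes at $0$, and does not depend on the $u_p$. Choose the $u_p$ to be the coefficients of $G-h^0$ in the basis of Lemma 1. Then $h=G$.

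Finally, the expected QV of $\eta\cdot f(t,X_t)$ is $\sum_p(v_p\cdot\eta)^2\int g\rho_p^2$, which is positive for $\eta\ne0$. The features are nonredundant. ∎

### B.2 Proof of Theorem 2

Write $\mathcal B(\phi_1,\phi_2)=\mathbb E\int_0^T(\mathcal T\phi_1)_t\,\mathcal K\phi_2\,dt$, and let $\mathcal X$ be the space of time features. Choose $v_1,\dots,v_m\in\mathbb R^{k+2}$ such that the $(v_p\cdot z)^2$ form a basis of the quadratic forms.

**Stage 1: Time profiles.** The functions $\bar\chi$ are continuous on $[0,T)$. By condition 1 of Definition 1, there are $3m$ of them and $3m$ distinct points of $(0,T)$ whose evaluation matrix is invertible. Choose $\rho_1,\dots,\rho_{3m}\in C_c^\infty(0,T)$ with $\int\rho_p^2=1$ and with disjoint supports sufficiently close to these points. Then the functionals

$$\Lambda_p(\chi)=\frac\epsilon2\int_0^T\bar\chi\,\rho_p^2\,dt$$

are linearly independent on $\mathcal X$. Take $\chi_1,\dots,\chi_{3m}\in\mathcal X$ with $\Lambda_p(\chi_j)=\mathbf 1_{\{p=j\}}$.

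Split the indices into three groups of size $m$. Let $\mathcal X_i$ be the span of the $\chi_p$ in group $i$, and let $\mathcal X_0$ be the common kernel of all the $\Lambda_p$. Then $\mathcal X=\mathcal X_0\oplus\mathcal X_1\oplus\mathcal X_2\oplus\mathcal X_3$. The common kernel of the functionals in group $i$ is the sum of the summands other than $\mathcal X_i$. Any two summands lie together in one of these three kernels.

If $\chi\mapsto\mathcal B(\chi,\chi)$ vanished on all three kernels, polarization would make it vanish on $\mathcal X$. Since $\mathcal K\chi=\chi'$, this would contradict condition 2. After relabeling and scaling, there is thus $\chi_0\in\mathcal X$ with

$$\Lambda_1(\chi_0)=\dots=\Lambda_m(\chi_0)=0,\qquad\mathcal B(\chi_0,\chi_0)=\nu\in\{-1,1\}.\tag{13}$$

**Stage 2: The mean update.** For $\tau>0$ and $u=(u_1,\dots,u_m)\in(\mathbb R^{k+2})^m$, define

$$f=\tau^{-1}\chi_0e_1+\sum_{p=1}^m\big(u_p\chi_p+v_p\rho_pJ^*\big),\qquad R=\tau^{-2}.$$

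Then $\Gamma(\eta\cdot f,\eta\cdot f)=\sum_p(v_p\cdot\eta)^2\rho_p^2\,\Gamma(J^*,J^*)$. The $v_p$ span $\mathbb R^{k+2}$, and $\Lambda_p(\chi_p)=1$ forces $\int g\rho_p^2>0$. So the features are nonredundant.

By (13) and the choice of the $\chi_p$, the homogeneous quadratic part of (2) is

$$Q_u(\eta)=\sum_p(u_p+u_p^0)(v_p\cdot\eta)^2,$$

where the vectors $u_p^0$ depend on neither $u$ nor $\tau$. Thus $u\mapsto Q_u$ is an affine bijection onto the homogeneous quadratic vector fields.

The linear part of (2) has the matrix $(\mathcal B(f_i,f_j))=R\,[\nu e_1e_1^\top+E(u,\tau)]$, where $E$ is polynomial in $(u,\tau)$ and $E(u,0)=0$. For $z=(z_1,z_2,w)$, it follows that

$$R^{-2}h(Rz)=\nu z_1e_1+E(u,\tau)z+Q_u(z).\tag{14}$$

Set

$$M=\begin{pmatrix}\nu-2&2-2\nu\\ \nu&-\nu\end{pmatrix},\qquad Q^*(z)=\Big(z_1M\binom{z_1}{z_2},\ z_1^2F(w/z_1)\Big).$$

The last entry is understood as a polynomial, so $Q^*$ is a homogeneous quadratic field. The matrix $M$ has trace $-2$ and determinant $1$, and $M(1,1)^\top=(-\nu,0)^\top$.

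Consider the following equation for $u$, an identity between homogeneous quadratic fields:

$$Q_u(z)+z_1E(u,\tau)z=Q^*(z).$$

At $\tau=0$ it has a solution, and its derivative in $u$ is invertible. The implicit function theorem gives a solution $u(\tau)$ for small $\tau>0$, with $E=E(u(\tau),\tau)\to0$ as $\tau\to0$. Substituting in (14),

$$R^{-2}h(Rz)=\Big(z_1M\binom{z_1-1}{z_2-1},\ z_1^2F(w/z_1)\Big)+(1-z_1)Ez.\tag{15}$$

Setting $z_1=z_2=1$ proves (4).

**Stage 3: Attraction.** After a constant time change, $z$ follows the field (15). Let $P$ be the positive definite solution of $M^\top P+PM=-I$, and put $\hat z=(z_1-1,z_2-1)^\top$. For $|\hat z|\le\frac12$, $w\in\mathcal D$ and $\tau$ small enough, the derivative of $\hat z^\top P\hat z$ is at most

$$-\big(z_1-2|P||E||z|\big)|\hat z|^2\le-\tfrac14|\hat z|^2.$$

The $w$-component of (15) is $F(w)+O(|\hat z|)$, so it points strictly inward on $\partial\mathcal D$ when $\hat z$ is small. For small $c>0$, the set $\{\hat z^\top P\hat z\le c\}\times\mathcal D$ is therefore forward invariant, and $\hat z$ decays exponentially on it. ∎

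### B.3 Proof of Theorem 3

**Stage 1: A general formula.** Let $\varphi=\alpha+\bar mt\beta$ and $\tilde y=y-\bar mt$, so that $f=\varphi+\beta\tilde y$. Averaging (7) over the action gives

$$D+\eta\cdot\varphi'+B'\tilde y+\epsilon s^2\big(B+\tfrac12B^2\big),\qquad D=-\theta+\bar m+\tfrac\epsilon2s^2-\mathbb Eq(a).$$

This gives the stated form of $h_\theta$, and Appendix A.1 gives $\Theta(0,\psi^*)=\theta^*$. Since $\tilde y$ is centered with variance $s^2t$, it also gives

$$Th_\eta=D\int\varphi+\int\varphi\,(\eta\cdot\varphi')+s^2\int t\beta B'+\epsilon s^2\int\varphi\big(B+\tfrac12B^2\big),\tag{16}$$

where all integrals are over $[0,T]$.

Suppose that $\int\beta=0$ and $\int\beta\beta^\top=TI$. Up to terms that do not involve $a$, the time average of (7) is

$$U(a)=(\mu-r)a-\tfrac12\sigma^2\hat\gamma(\eta)a^2+\frac{(a-\psi_1)^2}{2\psi_2}.$$

The test functions for $\psi$ have mean zero. Gaussian integration by parts then gives $h_{\psi_1}=\lambda\,\mathbb E\,\partial_aU$ and $h_{\psi_2}=\frac12\lambda^2\psi_2^2\,\mathbb E\,\partial_a^2U$. These are the expressions in (8).

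**Stage 2: The features.** Take $(v_p,d_p)$ from Lemma 1 and disjoint open intervals $I_p\subset(0,T/2)$. Put $O_p=I_p\cup(T-I_p)$. Choose a nonzero function in $C_c^\infty(I_p)$ that is odd about the midpoint of $I_p$, add its reflection about $T/2$, and rescale. The result $\rho_p$ satisfies

$$\int\rho_p=\int\rho_p^3=0,\qquad\int\rho_p^2=T,\qquad\int t\rho_p^j=\frac T2\int\rho_p^j\quad(j=1,2,3).\tag{17}$$

The functions $1,(t\rho_p)',\rho_p,\rho_p^2$ are linearly independent on $O_p$. Indeed, in any linear relation the constant vanishes, by evaluation outside the support of $\rho_p$. If the coefficient of $(t\rho_p)'$ were nonzero, $\rho_p$ would solve a locally Lipschitz differential equation on $I_p$ that is also solved by zero. Since $\rho_p$ vanishes somewhere, it would vanish throughout $I_p$. Finally, $\rho_p$ and $\rho_p^2$ are independent.

By Lemma 1 there is $\chi_p\in C_c^\infty(O_p)$ with

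$$\int\chi_p=\int\chi_p(t\rho_p)'=0,\qquad\frac\epsilon T\int\chi_p\rho_p=\mathbf 1_{\{d_p=1\}},\qquad\frac\epsilon{2T}\int\chi_p\rho_p^2=\mathbf 1_{\{d_p=2\}}.$$

Let $\alpha=\sum_pu_p\chi_p$ and $\beta=\sum_pv_p\rho_p$. The conditions on $\beta$ in Stage 1 hold, and they imply nonredundancy.

The first term of (16) vanishes because $\int\chi_p=\int t\rho_p=0$. The second is a combination of the integrals of $\chi_p\chi_p'$, $\chi_p(t\rho_p)'$, $t\rho_p\chi_p'$ and $t\rho_p(t\rho_p)'$, all of which vanish. The third equals $-Ts^2\eta/2$, because $\int t\rho_p\rho_p'=-T/2$. Evaluating the fourth with (17) gives

$$h_\eta=s^2\Big[\sum_pu_p(v_p\cdot\eta)^{d_p}-\frac\eta2+\frac{\epsilon T}2\bar m\,\eta\Big].$$

Choose the $u_p$ so that the sum equals $G(\eta)+\eta/2$. ∎

### B.4 Proof of Corollary 1

Apply Theorem 3 with

$$G(\eta)=(K-\eta_0)\eta+\big(0,\eta_0^2F(w)\big),\qquad K=1+\tfrac12(\gamma-1)Tm_{\max}.$$

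This is a quadratic field vanishing at $0$. By (8),

$$\dot w=s^2\eta_0F(w),\qquad\dot\eta_0=s^2\eta_0\big[1+\tfrac12(\gamma-1)T(m_{\max}-\bar m)-\eta_0\big].$$

Since $\hat\gamma\ge\gamma$, the equations for $\psi$ keep $|\psi_1|$ and $\psi_2$ bounded, so $\bar m$ is bounded. The second displayed equation then keeps $\eta_0$ in a compact subset of $(0,\infty)$. The point $w$ stays on its forward $F$-orbit, so $\eta$ and $\hat\gamma$ are bounded. It follows that $\psi_2$ and $s^2$ are bounded away from zero and that $\theta$ is bounded. This proves global existence and the bounds on $s^2\eta_0$.

Suppose that $\psi_1$ converges. Its second derivative is bounded, so $\dot\psi_1\to0$ and $\hat\gamma\psi_1\to(\mu-r)/\sigma^2\ne0$. As $\hat\gamma$ is bounded, it converges, and hence so does $|\eta|$. The logistic equations now show in turn that $\psi_2$ and $\eta_0$ have positive limits. Since $|\eta|^2=\eta_0^2(1+|w|^2)$, the norm $|w|$ converges. ∎

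### B.5 Proof of Theorem 4

**Stage 1: Properties of the increment.** Here $\beta(t)=\cos(2\pi t/T)-\cos(6\pi t/T)$ and $\alpha=-\kappa\beta$. The function $\beta$ vanishes at $0$ and $T$, is symmetric about $T/2$, changes sign under a shift by $T/2$, and has $\int\beta^2=T$. It therefore satisfies (17). The first two terms of (16) vanish, the second because $\varphi$ is scalar and is zero at both endpoints. Hence (8) holds, with

$$h_\eta=\mathsf k(\psi)\,\eta,\qquad\mathsf k(\psi)=s^2\Big[(\gamma-1)\Big(\kappa-\frac{T\bar m}2\Big)-\frac12\Big]\ge\mathsf k_0\psi_1^2.\tag{18}$$

The constant $\mathsf k_0$ is positive by (11).

**Lemma 2.** *Let $Z=1+|\vartheta|+1/\psi_2$. There is a constant $C$ such that*

$$|\mathbb EH-h(\vartheta)|\le CZ^C\Delta t,\qquad\mathbb E|H|^4\le CZ^C.$$

*Moreover, on some compact neighborhood $\mathcal N$ of $\vartheta^*$, the variance of the $\eta$-component of $H$ is bounded away from zero for all small $\Delta t$.*

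*Proof.* In this proof, constants in $O(\cdot)$ are polynomial in $Z$. Write $\beta_j=\beta(t_j)$. We have $Y_{j+1}-Y_j=m(a_j)\Delta t+\sigma a_j\Delta W_j$, so $\Delta V_j=D_j\Delta t+S_j\Delta W_j$ with

$$S_j=(1+\eta\beta_{j+1})\sigma a_j,\qquad D_j=(1+\eta\beta_{j+1})m(a_j)+\eta(Y_j-\kappa)\frac{\beta_{j+1}-\beta_j}{\Delta t}-\theta.$$

Every fixed moment of $Y_j,S_j,D_j$ and $\zeta(t_j,Y_j,a_j)$ is $O(1)$. The bracket in (6) equals $\bar\delta_j\Delta t+N_j$, where

$$\bar\delta_j=D_j-q(a_j)+\tfrac\epsilon2S_j^2+\tfrac\epsilon2D_j^2\Delta t,\qquad N_j=(1+\epsilon D_j\Delta t)S_j\Delta W_j+\tfrac\epsilon2S_j^2(\Delta W_j^2-\Delta t).$$

In every fixed $L^p$ norm, $\bar\delta_j=\delta(t_j,Y_j,a_j)+O(\Delta t)$ and $N_j=O(\sqrt{\Delta t})$. Also, $N_j$ has mean zero given the past and $a_j$. The inequalities of Burkholder and Minkowski now give the fourth moment bound.

The product $\zeta\delta$ is a polynomial in $(y,a)$, of degree at most two in $y$, with coefficients that are Lipschitz in $t$. The variable $Y_j$ is independent of $a_j$ and has mean $\bar mt_j$ and variance $s^2t_j+O(\Delta t)$. So $\mathbb EH$ is, up to $O(\Delta t)$, a Riemann sum for $h(\vartheta)$. This proves the first bound.

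Finally, let $(\vartheta,\Delta t)\to(\vartheta^*,0)$. Since $\delta\equiv0$ at $\vartheta^*$, both $\|\bar\delta_j\|_4$ and $\|N_j-\sigma a_j\Delta W_j\|_4/\sqrt{\Delta t}$ tend to zero uniformly in $j$. The $\eta$-component of $H$ therefore differs from $T^{-1}\sum_jf(t_j,Y_j)\sigma a_j\Delta W_j$ by $o(1)$ in $L^2$. The variance of this sum tends to $T^{-2}s^2\int_0^T\mathbb Ef^2\,dt>0$. ∎

Let $\mathcal F_n$ be the history that determines $\vartheta_n$, and put $e_{n+1}=\ell_n(H_{n+1}-h(\vartheta_n))$. The projections ensure $Z=O(\log n)$. By Lemma 2 and (10), the conditional means of the $e_{n+1}$ are absolutely summable, and their conditional variances have deterministic summable bounds. Thus $\sum e_n$ converges almost surely, and

$$\omega_n:=\sup_{n\le i\le j}\Big|\sum_{m=i}^je_{m+1}\Big|\to0,\qquad\ell_nh(\vartheta_n)\to0.\tag{19}$$

In a scalar recursion below, $e_n$ denotes the relevant coordinate.

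**Stage 2: Two possible limits.** Work on the event where (19) holds. I first claim that

$$|\eta_n|>\omega_n\quad\Longrightarrow\quad\eta_m\operatorname{sgn}(\eta_n)\ge|\eta_n|-\omega_n\ \text{ for all }m\ge n.\tag{20}$$

By symmetry, let $\eta_n>\omega_n$, and suppose the claim holds up to $m$. Let $j\in[n,m+1]$ be the last index with $\eta_j\ge\eta_n$. If $j=m+1$, there is nothing to prove. Otherwise, for $j\le i\le m$ we have $\eta_{i+1}<\eta_n\le c_{i+1}$, so the projection has not lowered $\eta_{i+1}$. Since $\eta_i>0$, (18) gives $\eta_{i+1}\ge\eta_i+e_{i+1}$. Summing yields $\eta_{m+1}\ge\eta_n-\omega_n$, which proves (20).

It follows that $\liminf_m|\eta_m|\ge|\eta_n|-\omega_n$ for every $n$. Hence $L=\lim|\eta_n|$ exists in $[0,\infty]$.

**Lemma 3.** *Let $x_n$ be a coordinate of $\vartheta_n$, and let $h_n$ be the same coordinate of $h(\vartheta_n)$. Let $u\in\mathbb R$ and $c>0$. Suppose that for all large $n$, the number $u$ lies in the projection interval and $x_n>u$ implies $h_n\le-c/\log n$. Then $\limsup x_n\le u$. The symmetric statement holds for $\liminf x_n$.*

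*Proof.* If $x_{n+1}>u$, the projection has not raised it, so $x_{n+1}\le x_n+\ell_nh_n+e_{n+1}$. Since $\sum\ell_n/\log n=\infty$, the sequence cannot stay above $u$ forever. If $x_m>u$ and $j<m$ is the last index with $x_j\le u$, then $x_m\le u+\ell_j|h_j|+\omega_j$. As $m\to\infty$ we have $j\to\infty$, and (19) applies. ∎

Let $\gamma_\infty=\gamma+(\gamma-1)L^2$. Apply Lemma 3 to the $\psi_1$ equation in (8), at levels on either side of the following limit. This gives

$$\psi_{1,n}\to\frac{\mu-r}{\sigma^2\gamma_\infty},\tag{21}$$

where the right side is $0$ if $L=\infty$.

Suppose $0<L<\infty$. Then $\eta_n$ converges to a nonzero limit by (20), and its projection is eventually inactive. By (18) and (21), $\liminf\mathsf k(\psi_n)>0$. So $\sum\ell_n\mathsf k(\psi_n)\eta_n$ diverges while $\sum e_n$ converges, a contradiction. Thus $L\in\{0,\infty\}$.

If $L=0$, then $\psi_{1,n}\to\psi_1^*$. Since $\psi_{2,n}\ge1/b_n\ge c/\log n$, Lemma 3 also gives $\psi_{2,n}\to\psi_2^*$, and then $\theta_n\to\theta^*$. So $L=0$ implies $\vartheta_n\to\vartheta^*$.

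**Stage 3: The true parameter is avoided.** The events

$$\Omega_n=\{L=0,\ \vartheta_m\in\mathcal N\text{ for all }m\ge n\}$$

increase to $\{L=0\}$ up to a null set. It suffices to find $c_0>0$ such that

$$\mathbb P(\Omega_n\mid\mathcal F_n)\le1-c_0\quad\text{for all large }n.\tag{22}$$

Indeed, Lévy's zero-one law then gives $\mathbf 1_{\Omega_j}=\lim_n\mathbb P(\Omega_j\mid\mathcal F_n)\le1-c_0$ for each $j$, so each $\Omega_j$ is null.

Split the $\eta$-coordinate of $e_{m+1}$ into its conditional mean $\bar e_m$ and a martingale difference $\tilde e_{m+1}$. By (10), $\Delta t_m=O(\ell_m)$. For large $m$ and $\vartheta_m\in\mathcal N$, Lemma 2 therefore gives

$$|\bar e_m|\le C\ell_m^2,\qquad\mathbb E[\tilde e_{m+1}^2\mid\mathcal F_m]\ge c\,\ell_m^2,\qquad\mathbb E[\tilde e_{m+1}^4\mid\mathcal F_m]\le C\ell_m^4.\tag{23}$$

Let $\varrho_n^2=\sum_{m\ge n}\ell_m^2$, which tends to zero. For a constant $K\ge1$, define

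$$\tau_0=\inf\{m\ge n:\vartheta_m\notin\mathcal N\},\qquad\tau=\tau_0\wedge\inf\{m\ge n:|\eta_m|>K\varrho_n\}.$$

On $\Omega_n\cap\{\tau<\infty\}$ we have $\tau_0=\infty$, and (20) forces $\omega_\tau\ge|\eta_\tau|$. Here $\omega_\tau$ may be computed from the $\eta$-coordinate alone, since the proof of (20) uses no other. On this event, therefore,

$$K\varrho_n<2\sup_{j\ge\tau}\Big|\sum_{m=\tau}^j\mathbf 1_{\{m<\tau_0\}}\tilde e_{m+1}\Big|+C\varrho_n^2.$$

By Doob's inequality and (23), we can fix $K$ so large that, for all large $n$,

$$\mathbb P(\Omega_n\mid\mathcal F_\tau)\le\tfrac12\quad\text{on }\{\tau<\infty\}.\tag{24}$$

It remains to bound $\mathbb P(\tau<\infty\mid\mathcal F_n)$ from below. Assume $\tau>n$, and condition on $\mathcal F_n$ throughout. Let

$$\hat\eta_{m+1}=(1+\ell_m\mathsf k(\psi_m))\eta_m+\bar e_m+\tilde e_{m+1}$$

be the update before projection. For $n\le m<\tau$ and $n$ large, (23) gives

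$$\mathbb E[\hat\eta_{m+1}^2\mid\mathcal F_m]\ge\eta_m^2-C'K\varrho_n\ell_m^2+c\,\ell_m^2\ge\eta_m^2+\tfrac c2\ell_m^2.$$

Put $U_m=\eta_m$ for $n\le m<\tau$, and $U_m=\hat\eta_\tau$ for $m\ge\tau$. The projection of $\eta$ is inactive before $\tau$, because $K\varrho_n<1\le c_m$. Summing the last inequality gives

$$\mathbb EU_m^2\ge\frac c2\,\mathbb E\sum_{n\le j<m\wedge\tau}\ell_j^2.\tag{25}$$

Moreover, $\sup_m|U_m|\le2K\varrho_n+\sup_{n\le j<\tau}|\tilde e_{j+1}|$. Since $\sum_{j\ge n}\ell_j^4\le\varrho_n^4$, (23) yields $\mathbb E\sup_mU_m^4\le C_K\varrho_n^4$.

On $\{\tau=\infty\}$ the sequence $\eta_m$ is bounded, so $U_m\to0$ by Stage 2. Let $m\to\infty$ in (25). Dominated convergence and the Cauchy–Schwarz inequality give

$$\frac c2\varrho_n^2\,\mathbb P(\tau=\infty)\le\mathbb E\big[\hat\eta_\tau^2;\tau<\infty\big]\le C_K^{1/2}\varrho_n^2\,\mathbb P(\tau<\infty)^{1/2}.$$

Hence $\mathbb P(\tau<\infty\mid\mathcal F_n)$ is bounded below by a positive constant that does not depend on $n$. Together with (24), this proves (22).

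Therefore $L=\infty$ almost surely, and (21) gives $\psi_{1,n}\to0$. The statement about the loss follows from the continuity of ERWL, Cesàro averaging and bounded convergence. ∎
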